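\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A sharp threshold for perfect crystallization of hard spheres in Hamming space at relative distance up to $1/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the parity structure of a uniformly random packing of $N$ hard spheres of even diameter $d\sim\delta n$ in the binary Hamming space of dimension $n$. Let $L=2^{n-1}/\binom{n-1}{d-1}$. For $0<\delta\le 1/5$ and $N=L(\ln L+\ln\ln L+x)$, we prove that the probability that all the spheres have the same parity tends to $\exp(-e^{-x})$. This follows from a result for every $0<\delta<1/2$, valid when $N$ lies between a polylogarithmic multiple and an explicit linear multiple of the Gilbert--Varshamov bound. There the number of spheres of the minority parity is asymptotic to the cavity prediction $Ne^{-N/L}$ when this diverges, and is asymptotically Poisson when it stays bounded. In the same range of sizes we find when the contact graph of a packing with odd diameter is connected, and when all the spheres of a crystal are locally frozen.
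\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Hard particles can order because an ordered arrangement leaves them more room. A binary code of length $n$ and minimum distance $d$ is a packing of hard spheres of diameter $d$ in $\{0,1\}^n$, and it offers a simple instance. When $d$ is even, two words of the same parity may be at distance $d$, whereas two words of opposite parity must be at distance at least $d+1$.

Parisi and Zamponi \cite{PZ} pointed out that this makes the liquid unstable. Ramezanpour and Zecchina \cite{RZ} described the resulting phase by a crystalline solution of the belief propagation (BP) equations, in which most spheres occupy one of the two parity subspaces. They also observed that the equations always leave some weight on the other subspace. We call the spheres of the minority parity \emph{defects}, and a packing without defects a \emph{perfect crystal}. The question we address is how many defects a typical packing has, and whether they ever disappear.

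For $d=2$ the packings are the independent sets of the hypercube. The answer is then given by the theorem of Korshunov and Sapozhenko \cite{KS} and its refinements \cite{Galvin,JP,JPP}. For larger $d$ there are upper bounds on the total number of codes \cite{BTW,DMZ} and heuristic loop corrections to the BP entropy \cite{RM}. Neither decides the question. When $d$ is proportional to $n$, a packing has exponentially many spheres, and even a formula for the entropy per sphere with a vanishing error cannot detect a bounded number of defects.

We prove that the BP equations count the defects correctly down to the last one. The result holds for every relative distance $0<\delta<1/2$, in an explicit range of sizes that extends to a constant times $n$ times the Gilbert--Varshamov (GV) bound. For $\delta\le1/5$ this range contains the size at which the last defect vanishes, and we obtain the threshold together with its limit law. The statement is analogous to the threshold at which a random triangle-free graph becomes bipartite \cite{OPT}. In the same range of sizes we obtain a connectivity theorem of Erd\H{o}s--R\'enyi type \cite{ER} for the contacts between spheres, and we determine when every sphere is locally frozen. Our results concern typical packings. They do not settle the maximum rate of packing, which is the main question left open in Ref.~\cite{RZ}.

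The starting point is that the parity instability disappears on one subspace. There the covariance bound of Chen, Chen, Chen, Yin and Zhang \cite{CCCYZ} applies, and it shows that holes of any shape are about as rare as in an ideal gas. A small number of defects can then be treated as particles sitting in such holes. A large number of defects could form domains. We exclude this by revealing the spheres in random order and comparing entropies.

Section \ref{defs} contains the definitions and the statements. Section \ref{liquid} treats the liquid in one subspace, and Sec.~\ref{crystal} counts the defects. Contacts and frozen spheres are studied in Sec.~\ref{contacts}, and Sec.~\ref{concl} lists what remains open. The three appendixes give the spectral estimates, the entropy comparison and an elementary inequality.

\section{Definitions and main results}\label{defs}

A packing is a subset of $\Lambda=\{0,1\}^n$ whose points are at pairwise Hamming distance at least $d$. Throughout, $n\to\infty$, $d$ is even and $d/n\to\delta\in(0,1/2)$. Put $M=2^{n-1}$. The numbers of points that a sphere excludes in its own subspace and in the opposite one are
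\begin{equation}
V^e=\sum_{l=0}^{d-2}\binom{n-1}{l},\qquad V^o=\sum_{l=0}^{d-1}\binom{n-1}{l}.
\end{equation}
Write $v^e=V^e/M$, $v^o=V^o/M$ and $v_d=(v^e+v^o)/2$. The GV bound guarantees a packing with $1/v_d$ spheres, and Jiang and Vardy \cite{JV} gained a factor of order $n$.

For a packing of size $N$ we use the parameters
\begin{equation}
\varphi=Nv^e,\qquad \kappa=N(v^o-v^e)=\frac NL,\qquad \mu=Ne^{-\kappa},
\end{equation}
where $L=M/\binom{n-1}{d-1}$. Note that $\kappa/\varphi\to(1-2\delta)/\delta$.

The BP equation of Ref.~\cite{RZ} for the fractions $p^e$ and $p^o$ of even and odd spheres is
\begin{equation}
p^e(1-v^op^e-v^ep^o)^{N-2}=p^o(1-v^ep^e-v^op^o)^{N-2}.
\end{equation}
To leading order it reads $\ln(p^e/p^o)=\kappa(p^e-p^o)$. An asymmetric solution exists for $\kappa>2$, and for large $\kappa$ it has $Np^o\sim\mu$. Thus $\mu$ is the BP prediction for the number of defects.

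Let $H$ be the binary entropy in bits, and define
\begin{equation}
\delta^\perp=\tfrac12-\sqrt{\delta(1-\delta)},\qquad
\psi(\delta)=\frac{\ln2}{2}\left[H(\delta)+H(\delta^\perp)-1\right].
\end{equation}
We have $\psi>0$, because $H(x)>4x(1-x)$ on $(0,1/2)$. Our range of sizes is
\begin{equation}\label{range}
(\ln n)^5\le\varphi\le(\psi(\delta)-\epsilon)\,n,
\end{equation}
with $\epsilon>0$ fixed. Let $\mathcal Z_N$ be the number of packings of size $N$, and $Z_N$ the number of those contained in the even subspace.

\begin{theorem}\label{main}
Assume (\ref{range}). Let $b$ be the number of spheres in the less populated subspace, for a uniformly random packing of size $N$.
\begin{enumerate}
\item If $\mu$ is bounded, the total variation distance between the law of $b$ and the Poisson law of mean $\mu$ tends to zero.
\item If $\mu\to\infty$, then $b/\mu\to1$ in probability.
\item In all cases $\ln[\mathcal Z_N/(2Z_N)]=\mu+o(1+\mu)$.
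\end{enumerate}
\end{theorem}

\begin{corollary}\label{threshold}
Let $0<\delta\le1/5$, let $x\in\mathbb R$ and let $N=L(\ln L+\ln\ln L+x+o(1))$. The fraction of packings of size $N$ that are perfect crystals tends to $\exp(-e^{-x})$.
\end{corollary}

At this threshold
\begin{equation}
Nv_d\sim\frac{1-H(\delta)}{2(1-2\delta)}\,n\ln2,
\end{equation}
which is less than half of the clustering density $n\ln2$ predicted in Ref.~\cite{RZ}.

The next theorem concerns odd diameters. The \emph{contact graph} of a packing of diameter $d-1$ joins two spheres when their distance is exactly $d-1$.

\begin{theorem}\label{conn}
Assume (\ref{range}), and take a uniformly random packing of $N$ spheres of diameter $d-1$ in dimension $n-1$. Let $I$ be the number of isolated vertices of its contact graph. If $\mu\to\infty$, then $I/\mu\to1$ in probability. If $\mu$ is bounded, then $I$ is asymptotically Poisson with mean $\mu$, and with probability tending to one the other vertices form a single component. In particular the graph is connected with probability $e^{-\mu}+o(1)$.
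\end{theorem}

We call a sphere \emph{locally frozen} if flipping any one of its $n$ bits creates an overlap. Reference \cite{RZ} measured the fraction of locally frozen spheres in the packings produced by its iterative algorithm.

\begin{theorem}\label{frozen}
Assume (\ref{range}), and take a uniformly random perfect crystal of size $N$. The probability that all its spheres are locally frozen tends to one if $n\mu\to0$, and to zero if $n\mu\to\infty$.
\end{theorem}

When $n\mu\to0$, Theorem \ref{main} transfers this conclusion to almost all packings of size $N$.

\section{Liquid solution: spheres in one subspace}\label{liquid}

Deleting the last coordinate identifies each subspace with $\Omega=\{0,1\}^m$, where $m=n-1$. Let $B^e(x)$ and $B^o(x)$ be the balls in $\Omega$ of radii $d-2$ and $d-1$. Their volumes are $V^e$ and $V^o$, and we abbreviate $V=V^e$.

Call $\omega\subset\Omega$ \emph{admissible} if $y\notin B^e(x)$ for all distinct $x,y\in\omega$. There are $Z_a$ admissible sets of size $a$, and they are exactly the packings of diameter $d-1$ in $\Omega$. A packing in $\Lambda$ is a pair $(X,Y)$ of admissible sets with
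\begin{equation}\label{pair}
X\cap B^o(Y)=\emptyset,\qquad\text{where } B^o(Y)=\bigcup_{y\in Y}B^o(y).
\end{equation}
In particular $X$ and $Y$ are disjoint and $X\cup Y$ is admissible.

The letters $c,C$ denote positive constants that depend only on fixed parameters such as $\delta$ and $\epsilon$. They may change from line to line, and $n$ is always large. We write $x\approx y$ for $x/y=1+O(e^{-cn})$. A quantity is \emph{negligible} if it is at most $\exp(-e^{cn})$.

Fix $\gamma>0$ so small that the volume $\Gamma$ of a ball of radius $\gamma n$ in $\Omega$ satisfies
\begin{equation}\label{gamma}
\Gamma^3\le\min\{\sqrt V,\,M/V\}.
\end{equation}
Two points are \emph{far} if their distance exceeds $\gamma n$.

Inner products and norms on $\mathbb R^\Omega$ refer to counting measure. Let $K^e$ and $K^o$ be the convolutions with the indicator functions of the two balls, and let $S=K^o-K^e$. The characters of $\Omega$ diagonalize these operators, and we write $K^e(k)$, and so on, for the eigenvalue in degree $k$. The following facts are proved in Appendix \ref{spec-app}.

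\begin{lemma}\label{spec}
There is $\theta=Ve^{-\psi n+o(n)}$ such that $G=K^e+\theta\,\mathrm{Id}$ is positive definite. With $\|u\|_G^2=\langle u,Gu\rangle$, the following hold.
\begin{enumerate}
\item[(a)] $|K^o(k)|+|S(k)|\le CG(k)$ for all $k$, and $G(0),G(m)\ge cV$.
\item[(b)] $G(k)\le Ve^{-cn}$ for $\gamma n<k<m-\gamma n$.
\item[(c)] If $0\le u\le R$ and $\|u\|_1\le\alpha RM$, then $\|u\|_G^2\le CVR\|u\|_1(\alpha^c+e^{-cn})$.
\item[(d)] Fix $\alpha>0$. If $W$ and $W'$ lie in opposite parity classes of $\Omega$ and have at least $\alpha M$ points each, then $\langle1_W,S1_{W'}\rangle\ge c(\alpha)VM$ with $c(\alpha)>0$.
\item[(e)] Two balls of radius $d$ with far centers share at most $Ve^{-cn}$ points.
\end{enumerate}
\end{lemma}

\subsection{Comparison with an ideal gas}

Set $\lambda_*=e^{(\psi-\epsilon/4)n}/V$ and $s=(1-\theta\lambda_*)^{-1}\approx1$. Since $\psi<\frac12H(\delta)\ln2$, we have $\lambda_*\le V^{-1/2}$, and therefore $\lambda_*\Gamma^2\le e^{-cn}$.

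Given activities $0\le\lambda_x\le\lambda_*$, draw an admissible $\omega$ with probability proportional to $\prod_{x\in\omega}\lambda_x$. Let $u(x)=\PP(x\in\omega)$.

We use the following result of Ref.~\cite{CCCYZ} (Theorem 1.14 together with Example 1.12). \emph{Suppose that the adjacency matrix of a graph has least eigenvalue at least $-1-\theta$, and that all activities are at most $\lambda_*<1/\theta$. Then the covariance matrix of the occupation variables in the hard-core model is at most $(1-\theta\lambda_*)^{-1}\mathrm{diag}(u)$.} A related spectral criterion for continuum particles appears in Ref.~\cite{KKO}. Our adjacency matrix is $K^e-\mathrm{Id}$, so the result applies. The next step is the tangent plane argument of Ref.~\cite{AJKPV}.

\begin{lemma}\label{dom}
If $w\ge0$ and $\lambda_xw(x)\le\lambda_*$ for all $x$, then
\begin{equation}\label{poisson}
\E\prod_{x\in\omega}w(x)\le\exp\Big[\frac1s\sum_xu(x)\big(w(x)^s-1\big)\Big].
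\end{equation}
In particular, for every $W\subset\Omega$,
\begin{equation}\label{void}
\PP(\omega\cap W=\emptyset)\le\exp\Big[-\frac1s\sum_{x\in W}u(x)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Consider the logarithm of the partition function with activities $\lambda_xz_x^{1/s}$, on the convex set of $z\ge0$ where these are at most $\lambda_*$. Conjugated by $\mathrm{diag}(z)$, its Hessian equals $s^{-2}\mathrm{Cov}-s^{-1}\mathrm{diag}(u)$, evaluated at those activities. Hence the function is concave, and it lies below its tangent plane at $z=1$. Take $z=w^s$.
\end{proof}

Now take a uniform activity $\lambda\le\lambda_1=e^{(\psi-\epsilon/2)n}/V$, and denote the partition function by $\Xi(\lambda)$. By translation invariance $u$ is a constant $\bar\rho$. Put $\bar\varphi=\bar\rho V$.

\begin{lemma}\label{density}
Uniformly in $0<\lambda\le\lambda_1$,
\begin{equation}
\lambda\approx\bar\rho\,e^{\bar\varphi},\qquad \ln\Xi(\lambda)\approx\bar\rho M(1+\bar\varphi/2).
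\end{equation}
\end{lemma}

\begin{proof}
Let $W=B^e(0)$ and $\xi=\lambda e^{-\bar\varphi}/\bar\rho$. We have $\bar\rho=\lambda\PP(\omega\cap W=\emptyset)$. So (\ref{void}) gives $\bar\varphi\le n$ and $\xi\ge1-e^{-cn}$.

For the other direction we condition on the outside of $W$, as in Ref.~\cite{DJPR}. Let $U$ be the set of points of $W$ that are not excluded by $\omega\setminus W$. Conditionally, $W$ is empty with probability at least $e^{-\lambda|U|}$. Jensen's inequality gives
\begin{equation}
\bar\varphi+\ln\xi\le\lambda\E|U|.
\end{equation}
A point $y\in U$ is occupied with conditional probability at least $\lambda(1-\lambda|U\cap B^e(y)|)$. Therefore
\begin{equation}
\lambda\E|U|\le\bar\varphi+\lambda^2\sum_{y\in W}\ \sum_{y'\in W\cap B^e(y)}\PP(y,y'\in U).
\end{equation}
The terms in which $0,y,y'$ are not pairwise far sum to at most $3\Gamma\,\E|U|$. By Lemma \ref{spec}(e) there are at most $V^2e^{-cn}$ other terms. In each of them $\omega$ must avoid $2V(1-e^{-cn})$ points, so by (\ref{void}) each is at most $2e^{-2\bar\varphi}$.

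Combining these bounds gives $\ln\xi\le e^{-cn}(1+\xi^2)$. The quantity $\xi$ is continuous in $\lambda$ and tends to one as $\lambda\to0$. It therefore never reaches $2$, and $\xi\approx1$.

Let $y$ solve $ye^y=\lambda V$. We have shown that $\bar\varphi\approx y$. Integrating $d\ln\Xi/d\ln\lambda=\bar\varphi M/V$ gives $\ln\Xi\approx(M/V)(y+y^2/2)$.
\end{proof}

For a subset $B$ of the ball of radius $d$ about the origin, let
\begin{equation}
A(B)=\{y:\ \omega\cap(y+B)=\emptyset\}.
\end{equation}
Then $A^e=A(B^e(0))$ and $A^o=A(B^o(0))$ are the places available to an even and to an odd sphere.

\begin{lemma}\label{tail}
Let $\lambda\le\lambda_1$. For each such $B$ and each $W\subset\Omega$, outside an event of negligible probability,
\begin{equation}\label{tailbound}
|A(B)\cap W|\le(1+e^{-cn})|W|e^{-\bar\rho|B|}+\Gamma^2.
\end{equation}
\end{lemma}

\begin{proof}
Expand the $k$th moment as a sum over $y_1,\dots,y_k\in W$, and apply (\ref{void}) to the union of the sets $y_i+B$. At most $k\Gamma$ choices of $y_i$ fail to be far from all the earlier points. Every other choice enlarges the union by at least $|B|-kVe^{-cn}$.

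Take $k=\lfloor e^{c'n}\rfloor\le\Gamma/2$ with $c'$ small. The moment is then at most
\begin{equation}
\big[(1+e^{-cn})|W|e^{-\bar\rho|B|}+k\Gamma\big]^k.
\end{equation}
Apply Markov's inequality at $1+k^{-1/2}$ times the bracket.
\end{proof}

\subsection{Fixing the number of spheres}

Let $\E_a$ denote the average over admissible sets of size $a$.

\begin{proposition}\label{canon}
Suppose that $1\le av^e\le(\psi-\epsilon)n$. There is $\lambda\le\lambda_1$ with $\bar\rho M\approx a$ and $\PP(|\omega|=a)\ge e^{-Cn^2}$. Moreover,
\begin{equation}\label{insert}
\frac{(a+1)Z_{a+1}}{Z_a}\approx Me^{-av^e},\qquad
\E_a|A^o|\ge(1-e^{-cn})Me^{-av^o}.
\end{equation}
\end{proposition}

In particular Lemma \ref{tail} remains true at fixed size $a$, with $\bar\rho$ replaced by $a/M$.

\begin{proof}
Write $\pi_j=\PP(|\omega|=j)$ and $\bar a=\bar\rho M$. By (\ref{poisson}),
\begin{equation}
\ln\E e^{t(|\omega|-\bar a)}\le\bar at^2\qquad\text{for } |t|\le1/2.
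\end{equation}
A mode $j$ of $\pi$ has $\pi_j\ge e^{-n}$. Hence $j\le\frac32\bar a+2n$, and $|j-\bar a|\le2\sqrt{n\bar a}$ whenever $\bar a\ge4n$.

At $\lambda_1$ all modes exceed $a$, by Lemma \ref{density}. Let $\lambda<\lambda_1$ be the largest activity at which some mode is at most $a$. At this activity there are modes $a_0\le a<a_1$. Since $a$ is exponentially large, both $a_0$ and $\bar a$ equal $a+O(\sqrt{na})$.

By Lemmas \ref{density} and \ref{tail}, outside a negligible event we have, for all $y$,
\begin{equation}\label{regular}
\lambda|A^e|\le(1+e^{-cn})a,\qquad
\lambda|A^e\cap B^o(y)|\le(1+e^{-cn})av^o=O(n).
\end{equation}

Put $r_j=\E_j|A^e|=(j+1)Z_{j+1}/Z_j$, so that $\pi_{j+1}/\pi_j=\lambda r_j/(j+1)$. Counting the ways to insert two spheres gives
\begin{equation}
r_jr_{j+1}=\E_j\Big[|A^e|^2-\sum_{y\in A^e}|A^e\cap B^e(y)|\Big].
\end{equation}
As long as $\pi_j\ge e^{-n^3}$ and $r_j\ge1$, this and (\ref{regular}) imply $\lambda r_{j+1}\ge\lambda r_j-Cn$. At $j=a_0-1$ we have $\lambda r_j\ge a_0$ and $\pi_j\ge\pi_{a_0}/M$. Induction over the $O(\sqrt{na})$ steps up to $j=a+n^2$ gives
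\begin{equation}\label{steps}
\pi_{j+1}/\pi_j\ge1-O\big(n\sqrt{n/a}\big),\qquad \pi_j\ge e^{-Cn^2}.
\end{equation}
Together with (\ref{regular}) this shows $\lambda r_a\approx a$, which is the first formula in (\ref{insert}).

For the second formula, let $\pi_{j,i}$ be the probability that $|\omega|=j$ and $|\omega\cap B^o(0)|=i$. Insert a sphere outside or inside $B^o(0)$ and use (\ref{regular}). For $j\ge a$ we get, up to negligible additive terms,
\begin{equation}
\pi_{j+1,0}\le(1+e^{-cn})\pi_{j,0},\qquad
\pi_{j+1,i+1}\le(1+e^{-cn})\frac{av^o}{i+1}\,\pi_{j,i}.
\end{equation}
So for $i\le n^2$, again up to a negligible term,
\begin{equation}
\pi_{a+n^2,i}\le(1+e^{-cn})\frac{(av^o)^i}{i!}\,\pi_{a,0}.
\end{equation}
The values $i>n^2$ have total probability at most $n^{-n^2}e^{Cn^2}$, by (\ref{poisson}) with $w=n$ on the ball and $w=1$ elsewhere. Summing over $i$ and using (\ref{steps}), we obtain $\pi_a\le(1+e^{-cn})e^{av^o}\pi_{a,0}$. Finally, $\E_a|A^o|=M\pi_{a,0}/\pi_a$.
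\end{proof}

\section{Crystalline solution: counting the defects}\label{crystal}

From now on we assume (\ref{range}), and we put $\rho=N/M$ and $\lambda_0=\rho e^\varphi$. Let $Z(a,b)$ be the number of packings with $a$ even and $b$ odd spheres, and define
\begin{equation}
R_b=\frac{Z(N-b,b)}{Z_N}.
\end{equation}
Let $R'_b\le R_b$ count only the pairs $(X,Y)$ in which the points of $Y$ are at pairwise distance at least $d$ in $\Omega$.

For $b\le N/n^2$, Proposition \ref{canon} gives
\begin{equation}\label{ratio}
\frac{Z_{N-b}}{Z_N}=\big[\lambda_0(1+O(\epsilon_b))\big]^b,\qquad \epsilon_b=e^{-cn}+\frac{nb}N.
\end{equation}
Note also that $\lambda_0Me^{-Nv^o}=\mu$ and $\lambda_0\Gamma^2\le e^{-cn}$.

\subsection{A few defects}

\begin{proposition}\label{few}
For $b\le N/n^2$,
\begin{equation}\label{lower}
R'_b\ge\frac1{b!}\big[(1-C\epsilon_b)\mu-be^{-cn}\big]_+^b.
\end{equation}
For $b\le n^5$, up to a negligible additive term,
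\begin{equation}\label{upper}
R_b\le\frac1{b!}\big[(1+e^{-cn})\mu+e^{-cn}\big]^b.
\end{equation}
\end{proposition}

\begin{proof}
Given $X$, the set $Y$ must be contained in $A^o$. There are at most $|A^o|^b/b!$ choices, and (\ref{upper}) follows from (\ref{tailbound}) and (\ref{ratio}).

Let $\Delta=\max_y|A^o\cap B^o(y)|$. Choosing the points of $Y$ one at a time gives at least $(|A^o|-b\Delta)_+^b/b!$ sets counted by $R'_b$. By (\ref{insert}) and (\ref{tailbound}),
\begin{equation}
\lambda_0\E_{N-b}|A^o|\ge(1-C\epsilon_b)\mu,\qquad \lambda_0\E_{N-b}\Delta\le2\mu v^o+e^{-cn}.
\end{equation}
Since $bv^o=O(nb/N)$, Jensen's inequality and (\ref{ratio}) give (\ref{lower}).
\end{proof}

\subsection{A dilute gas of defects}

Many defects could lower their cost by sharing holes. The next bound shows that their mutual exclusion prevents this. The selection of $F$ in the proof follows the fingerprint method of Kleitman and Winston \cite{KW}.

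\begin{proposition}\label{dilute}
There is a constant $C_0\ge3$ such that, for $0<z\le2$,
\begin{equation}\label{gen}
\sum_{b\le n^{-C_0}N}z^bR_b\le\exp\big[Cn^2+(1+O(1/n))z\mu\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $\lambda'=(1+1/n)z\lambda_0\le\lambda_*$. Apply Proposition \ref{canon} with $a=N-b$, and then (\ref{void}) and (\ref{ratio}). The sum is at most
\begin{equation}\label{poly}
e^{Cn^2}\sum_Y\lambda'^{\,|Y|}\exp\big[-(1-n^{-2})\rho|B^o(Y)|\big],
\end{equation}
where $Y$ runs over admissible sets of size at most $n^{-C_0}N$.

Scan $Y$ in a fixed order, starting with $F=\emptyset$. Add $y$ to $F$ if the current set $B^o(F)$ covers fewer than $n^{-2}V^o$ points of $B^o(y)$. At the end, the set $W=B^o(F)$ has at least $(1-n^{-2})V^o|F|$ points, and $Y\setminus F$ is an admissible subset of
\begin{equation}
Q=\{y:\ |B^o(y)\cap W|\ge n^{-2}V^o\}.
\end{equation}
We claim that the partition function $\Xi_Q$ of the admissible subsets of $Q$ satisfies
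\begin{equation}\label{claim}
\ln\Xi_Q(\lambda')\le|F|/n.
\end{equation}
This is trivial if $F$ is empty.

Otherwise, let $u$ be the vector of occupation probabilities on $Q$ at an activity $\lambda\le\lambda'$. By (\ref{void}),
\begin{equation}
u(y)\le\lambda\exp[-(K^eu)(y)/s].
\end{equation}
Hence $\langle u,K^eu\rangle\le s\sum u\ln(\lambda/u)\le s\|u\|_1\ln(M/\|u\|_1)$. If $\|u\|_1\ge1/M$, it follows that $\|u\|_G^2\le Cn\|u\|_1$.

Since $|W|/M=O(n^{1-C_0})$, Lemma \ref{spec}(c) gives $\|1_W\|_G^2\le n^{-8}V|W|$ when $C_0$ is large. By the definition of $Q$ and Lemma \ref{spec}(a),
\begin{equation}
n^{-2}V^o\|u\|_1\le\langle u,K^o1_W\rangle\le C\|u\|_G\|1_W\|_G
\le C\big(n\|u\|_1\cdot n^{-8}VV^o|F|\big)^{1/2}.
\end{equation}
Thus $\|u\|_1\le Cn^{-3}|F|$, and this also holds when $\|u\|_1<1/M$. Now $d\ln\Xi_Q/d\ln\lambda=\|u\|_1$ and $\ln\Xi_Q(M^{-2})\le1/M$. Integration proves (\ref{claim}).

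Sum (\ref{poly}) over $Y\setminus F$ first. Each point of $F$ is then left with a weight at most $(1+O(1/n))z\lambda_0e^{-Nv^o}$. The sum over all $F\subset\Omega$ gives (\ref{gen}).
\end{proof}

\subsection{The law of the defects}

The remaining values of $b$ are treated in Appendix \ref{inter-app}.

\begin{proposition}\label{many}
For every fixed $C_0>0$, the sum of $R_b$ over $n^{-C_0}N<b\le N/2$ is negligible.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Exchanging the subspaces shows that $\mathcal Z_N/(2Z_N)=\sum_{b\le N/2}R_b$, and that the probability of $b$ defects is proportional to $R_b$. The term $b=N/2$ should be halved, but it is negligible by Proposition \ref{many}.

Suppose first that $\mu\le n^4$. The terms with $b>n^5$ sum to $o(1)$, by (\ref{gen}) with $z=2$ and Proposition \ref{many}. So (\ref{upper}) gives
\begin{equation}\label{total}
\sum_{b\le N/2}R_b\le(1+o(1))e^\mu.
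\end{equation}
If $\mu\ge1/n$, then (\ref{lower}) gives $R'_b\ge(1-o(1))\mu^b/b!$ uniformly in $b\le n^5$. If $\mu<1/n$, it is enough to note that $R'_0=1$. In both cases
\begin{equation}\label{l1}
\sum_{b\le N/2}\Big(\Big|R_b-\frac{\mu^b}{b!}\Big|+R_b-R'_b\Big)=o(e^\mu).
\end{equation}
This proves the theorem for such $\mu$.

Suppose next that $\mu>n^4$. By (\ref{range}), $\mu/N$ is smaller than every negative power of $n$. Hence (\ref{lower}) gives $R_{\lfloor\mu\rfloor}\ge e^{(1-o(1))\mu}$. The third statement follows from (\ref{gen}) with $z=1$ and Proposition \ref{many}. For fixed $\eta\in(0,1)$, the choices $z=1\pm\eta$ show that the terms with $|b-\mu|>\eta\mu$ sum to at most $e^{(1-c(\eta))\mu}$, with $c(\eta)>0$. This is the second statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
For the given $N$ we have $\mu\to e^{-x}$ and
\begin{equation}
\frac\varphi n\to\frac{\delta}{1-2\delta}\,[1-H(\delta)]\ln2.
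\end{equation}
Appendix \ref{num-app} shows that this limit is less than $\psi(\delta)$ for $\delta\le1/5$. So (\ref{range}) holds for a small $\epsilon$, and Theorem \ref{main} applies.
\end{proof}

\section{Contacts and locally frozen spheres}\label{contacts}

The ratios $R_b$ have a second meaning. By (\ref{pair}), a packing in $\Lambda$ is an admissible set split into two parts with no contact between them. Thus $R_b$ is the expected number of $b$-element unions of components of the contact graph, and $R'_b=\E_N\binom Ib$.

\begin{proof}[Proof of Theorem \ref{conn}]
If $\mu\to\infty$, Proposition \ref{few} gives $\E_NI\sim\mu$ and $\E_NI(I-1)\sim\mu^2$. Chebyshev's inequality applies.

If $\mu$ is bounded, the same proposition gives $\E_N\binom Ib=\mu^b/b!+o(1)$ for every fixed $b$. So $I$ is asymptotically Poisson. The expected number of components of size between $2$ and $N/2$ is at most $\sum_{b\le N/2}(R_b-R'_b)$, which tends to zero by (\ref{l1}).
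\end{proof}

\begin{proof}[Proof of Theorem \ref{frozen}]
We may take the crystal to be even. Let $T$ be the number of allowed single bit flips. An allowed flip produces a packing with one odd sphere. Conversely, flipping any bit of that odd sphere gives an even packing. Therefore $\E_NT=nR_1$. By Proposition \ref{few} this tends to zero if $n\mu\to0$, and is asymptotic to $n\mu$ if $n\mu\to\infty$.

In the second case we bound the second moment. For two flips on different spheres, remove both spheres. The two new positions lie in the set $A^o$ of what remains. By (\ref{tailbound}), the expected number of such ordered pairs is at most
\begin{equation}
n^2\,\frac{Z_{N-2}}{Z_N}\,\E_{N-2}|A^o|^2\le(1+o(1))(n\mu)^2.
\end{equation}

For two flips on the same sphere we may assume,  by symmetry, that they involve the first and last bits. The sphere then lies in the set $A(B)$ of the other spheres, where $B=B^o(0)\cup B^o(e_1)$ and $e_1$ is the first unit vector. We have
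\begin{equation}
|B|=V^o+\binom{n-2}{d-1}\ge V^o+c(V^o-V^e).
\end{equation}
By (\ref{tailbound}) such pairs contribute at most $n^2(2\mu e^{-c\kappa}+e^{-cn})=o(n\mu)$.

Hence $\E_NT^2\le(1+o(1))(\E_NT)^2$, and $T>0$ with probability tending to one.
\end{proof}

\section{Conclusion}\label{concl}

Throughout the range (\ref{range}), the crystalline BP solution gives the number of defects in a typical packing. For $\delta\le1/5$ the last defect disappears at $\kappa=\ln N+O(1)$. At the same size the contact graph of the punctured problem becomes connected, and all spheres become locally frozen at $\kappa=\ln(nN)+O(1)$.

The upper end of (\ref{range}) comes from the least eigenvalue of $K^e$. The proof of Corollary \ref{threshold} works whenever $\delta[1-H(\delta)]\ln2<(1-2\delta)\psi(\delta)$. This fails already at $\delta=1/4$, where the threshold remains open. We also do not know whether perfect order persists beyond (\ref{range}). In particular, we cannot say whether almost all codes of even distance $\delta n$, with no restriction on their size, have a single parity.

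\appendix

\section{Spectrum of the exclusion operators}\label{spec-app}

We prove Lemma \ref{spec}. Let $r=d-2$ and $\ell=n-2$, and let $P_j$ be the Krawtchouk polynomials of length $\ell$ \cite{MS}. For $k\ge1$,
\begin{equation}
K^e(k)=P_r(k-1),\qquad K^o(k)=P_{r+1}(k-1).
\end{equation}
We use the recurrence
\begin{equation}\label{rec}
(j+1)P_{j+1}(x)=(\ell-2x)P_j(x)-(\ell-j+1)P_{j-1}(x).
\end{equation}
At a zero $x$ of $P_j$, the number $\ell-2x$ is an eigenvalue of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{i(\ell-i+1)}$, $1\le i<j$. So for $j\le r+1$ all the zeros lie in $[x_0,\ell-x_0]$, where
\begin{equation}
x_0=\ell/2-\sqrt{r(\ell-r+1)}=(\delta^\perp+o(1))n.
\end{equation}

For integers $x$ in this interval, the identity $\sum_x\binom\ell xP_j(x)^2=2^\ell\binom\ell j$ bounds $|P_r(x)|$ and $|P_{r+1}(x)|$ by $Ve^{-\psi n+o(n)}$. Let $\theta$ be twice this bound.

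For $0\le x<x_0$, all $P_j(x)$ with $j\le r+1$ are positive. Then (\ref{rec}) gives $P_{r+1}(x)\le CP_r(x)$. Factoring $P_r$ over its zeros gives $P_r(x)\le\binom\ell r e^{-xr/\ell}$.

For $x>\ell-x_0$ we use $P_j(\ell-x)=(-1)^jP_j(x)$. Since $r$ is even, $P_r$ is positive there too, and $K^e(m)=\binom\ell r\ge cV$.

This proves that $G$ is positive definite, and it proves (a). It also gives
\begin{equation}\label{decay}
G(k)\le CV(\zeta^k+\zeta^{m-k})+2\theta,\qquad \zeta=e^{-\delta/2},
\end{equation}
which implies (b).

Let $T_\zeta$ be the noise operator, with eigenvalues $\zeta^k$, and let $\chi$ denote multiplication by the parity character. For $u\ge0$ we have $\langle\chi u,T_\zeta\chi u\rangle\le\langle u,T_\zeta u\rangle$. The hypercontractive inequality \cite{OD} states that
\begin{equation}
\frac1M\langle u,T_\zeta u\rangle\le\Big(\frac1M\sum_xu(x)^{1+\zeta}\Big)^{2/(1+\zeta)}.
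\end{equation}
Under the assumptions of (c) it gives $\langle u,T_\zeta u\rangle\le R\|u\|_1\alpha^{(1-\zeta)/(1+\zeta)}$. Now (c) follows from (\ref{decay}).

For (d), put $\tau=1-2\delta$. The operator $S/S(0)$ flips a uniformly random set of $d-1$ coordinates. So $S(k)/S(0)\to\tau^k$ for fixed $k$, and $S(m-k)=-S(k)$. With (a) and (\ref{decay}), this gives
\begin{equation}
\big\|S/S(0)-(T_\tau-\chi T_\tau\chi)\big\|\to0.
\end{equation}
For sets in opposite classes we obtain
\begin{equation}
\langle1_W,S1_{W'}\rangle/S(0)=2\langle1_W,T_\tau1_{W'}\rangle+o(M).
\end{equation}
By reverse hypercontractivity \cite{MORSS}, any two sets of density at least $\alpha$ satisfy $\langle1_W,T_\tau1_{W'}\rangle\ge\alpha^{2/(1-\tau)}M$. This proves (d).

For (e), let the centers be $0$ and a point of weight $j>\gamma n$. Take a uniform point of the first ball, and fix a small $\eta>0$. Except with exponentially small probability, it has weight at least $d-\eta n$, and at most $(\delta+\eta)j$ of its ones lie among the $j$ coordinates. The second assertion is a hypergeometric tail bound. Its distance from the second center is then at least $d-\eta n+(1-2\delta-2\eta)j>d$.

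\section{Revealing the spheres in random order}\label{inter-app}

We prove Proposition \ref{many}. The revealing process is the one that underlies the field dynamics \cite{CE,CCCYZ}. The use of conditioning and entropy to reach a mean-field bound is in the spirit of Ref.~\cite{KozmaSamotij}.

Let $\lambda\approx\rho e^\varphi$ be the activity of Proposition \ref{canon} for $a=N$. In this appendix $\omega=(X,Y)$ is a packing in $\Lambda$ of any size. Set
\begin{equation}
\Phi(\omega)=\min(|X|,|Y|),\qquad \Xi^*=\sum_\omega\lambda^{|\omega|}e^{\Phi(\omega)}.
\end{equation}
It suffices to prove that
\begin{equation}\label{goal}
\ln\Xi^*\le\ln\Xi(\lambda)+\tfrac12n^{-C_0}N.
\end{equation}
Indeed $\lambda^NZ_N\ge e^{-Cn^2}\Xi(\lambda)$, so (\ref{goal}) bounds the sum in the proposition by $\exp(Cn^2-\frac12n^{-C_0}N)$.

\subsection{The entropy balance}

Draw $\omega$ with probability proportional to its weight in $\Xi^*$. Since $X\cup Y$ is admissible and $\Xi^*\ge\Xi(\lambda)$, inequality (\ref{poisson}) gives
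\begin{equation}
\E e^{|\omega|}\le\Xi(2e^2\lambda)/\Xi(\lambda)\le e^{CN}.
\end{equation}
Hence $\E|\omega|\le CN$.

Give the spheres independent uniform times in $[0,1]$, and let $\omega_t$ consist of those with time at most $t$. Define
\begin{equation}
\Xi_t(\omega')=\sum_{\omega\supset\omega'}[(1-t)\lambda]^{|\omega\setminus\omega'|}e^{\Phi(\omega)}.
\end{equation}
Given the history up to time $t$, the law of $\omega$ is proportional to the summand of $\Xi_t(\omega_t)$. A new sphere therefore appears at $\sigma\in\Lambda$ at the rate
\begin{equation}
\eta_t(\sigma)=\lambda\,\frac{\Xi_t(\omega_t\cup\{\sigma\})}{\Xi_t(\omega_t)},
\end{equation}
which we set to zero for $\sigma\in\omega_t$. This rate is the conditional expectation of $\lambda e^{\Phi(\omega\cup\{\sigma\})-\Phi(\omega)}$ times the indicator that a sphere can be added to $\omega$ at $\sigma$. So it is a martingale with values in $[0,e\lambda]$.

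Since $\partial_t\ln\Xi_t=-\sum_\sigma\eta_t(\sigma)$, differentiating $\E\ln\Xi_t(\omega_t)$ gives
\begin{equation}\label{chain}
\ln\Xi^*=\E\Phi+\int_0^1\E\sum_\sigma\eta_t(\sigma)\Big[1+\ln\frac\lambda{\eta_t(\sigma)}\Big]dt.
\end{equation}

Put $t_0=1/\Gamma$, and let $\E'$ denote expectation given $\omega_{t_0}$. Regard the restrictions of $\eta_t$ to the two subspaces as functions $u_t$ and $w_t$ on $\Omega$. Name them so that
\begin{equation}
\nu=\|w_{t_0}\|_1\le\|u_{t_0}\|_1.
\end{equation}
Then $\E'\Phi\le\nu+|\omega_{t_0}|$. Let $f_t=u_t+w_t$ and $g_t=f_t-\rho$. With $\iota(y)=y\ln y-y+1\ge0$, define
\begin{equation}
J_t=\sum_x\rho\,\iota(u_t/\rho)+\sum_xw_t\big[\ln(w_t/\rho)-1\big].
\end{equation}
The sum in (\ref{chain}) equals $\|f_t\|_1\ln(\lambda/\rho)+N-J_t$. We have $J_t\ge-N$, and by Jensen's inequality
\begin{equation}\label{Jlower}
J_{t_0}\ge-\nu\ln(eN/\nu).
\end{equation}

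Consider a jump of the martingale $\eta_t(\sigma)$ from $x$ to $y$. It contributes $y\ln(y/x)-y+x\ge0$, times the rate of the jump, to the derivative of $\E'\eta_t\ln\eta_t$. The arrival of a sphere that excludes $\sigma$ causes a jump to $y=0$. Hence, for $t\ge t_0$,
\begin{align}
\frac d{dt}\E'\sum u_t\ln u_t&=\E'\big[\langle u_t,K^ef_t\rangle+\langle u_t,Sw_t\rangle\big]+\Sigma_u(t),\\
\frac d{dt}\E'\sum w_t\ln w_t&=\E'\big[\langle w_t,K^ef_t\rangle+\langle u_t,Sw_t\rangle\big]+\Sigma_w(t),\label{wrate}
\end{align}
with $\Sigma_u,\Sigma_w\ge0$. Put
\begin{equation}
\mathcal D(t)=\E'\big[\|g_t\|_G^2+2\langle u_t,Sw_t\rangle\big]+\Sigma_u(t)+\Sigma_w(t).
\end{equation}
Each term in $\mathcal D$ is nonnegative. Because $\theta\lambda\le e^{-cn}$,
\begin{equation}
\langle f_t,K^ef_t\rangle=2\varphi\|f_t\|_1-\varphi N+\|g_t\|_G^2+O\big(e^{-cn}(\|f_t\|_1+N)\big).
\end{equation}

Insert these formulas in (\ref{chain}), and use $\E\|f_t\|_1=\E|\omega|\le CN$. The interval $[0,t_0]$ contributes at most $Cnt_0N$. The terms proportional to $\varphi\|f_t\|_1$ cancel up to $O(nt_0N)$. The constant terms give $N(1+\varphi/2)\approx\ln\Xi(\lambda)$, by Lemma \ref{density}. We obtain
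\begin{equation}\label{balance}
\ln\Xi^*\le\ln\Xi(\lambda)+\E\Psi+e^{-cn}N,\qquad
\Psi=\nu-(1-t_0)J_{t_0}-\int_{t_0}^1(1-t)\mathcal D(t)\,dt.
\end{equation}
By (\ref{Jlower}), $\Psi\le CN$ always, and $\Psi\le Cn^{-C_0-1}N\ln n$ when $\nu\le n^{-C_0-1}N$.

\subsection{The extreme modes are fixed early}

Let $\Pi$ be the projection on the $2\Gamma$ characters of degree at most $\gamma n$ or at least $m-\gamma n$. Put
\begin{equation}
\mathcal V=V\,\E'\big[\|\Pi(u_{1/2}-u_{t_0})\|_2^2+\|\Pi(w_{1/2}-w_{t_0})\|_2^2\big].
\end{equation}

Fix a character and a subspace. Let $O_1$ be $1/t_0$ times the sum of the character over the spheres of that subspace revealed by time $t_0$. Let $O_2$ be twice its sum over those revealed after time $1/2$. Given $\omega$, the difference is a sum of independent centered terms, so $\E(O_1-O_2)^2\le CN/t_0$.

For $t\le1/2$, the inner product of the character with $\eta_t$ on that subspace is the conditional expectation of $O_2$. Since $O_1$ is known at time $t_0$, the increment of this inner product between $t_0$ and $1/2$ has second moment at most $CN/t_0$. Summing over the characters and using (\ref{gamma}),
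\begin{equation}
\E\mathcal V\le C\varphi\Gamma^2\le CN/\Gamma.
\end{equation}
So $\mathcal V\le N/\sqrt\Gamma$ except with probability $e^{-cn}$.

By (\ref{balance}), it remains to show that the following three conditions are incompatible:
\begin{equation}\label{hyp}
\Psi>0,\qquad \nu>n^{-C_0-1}N,\qquad \mathcal V\le N/\sqrt\Gamma.
\end{equation}
Assume all three. Using (\ref{Jlower}) we get
\begin{equation}\label{cons}
J_{t_0}\le2\nu,\qquad \nu\le CN,\qquad \int_{t_0}^1(1-t)\mathcal D(t)\,dt\le C\nu\ln n.
\end{equation}
By Jensen's inequality, $\|g_{t_0}\|_G^2\le C\nu\ln n$. We claim that
\begin{equation}\label{cross}
\langle u_{t_0},Sw_{t_0}\rangle\le C\mathcal E,\qquad\text{where }\mathcal E=\nu\sqrt\varphi\,\ln n.
\end{equation}

The matrix $G$ has nonnegative entries. For $0\le h\le f_t$ we therefore have $\|h\|_G^2\le\langle h,Gf_t\rangle\le2\varphi\|h\|_1+\|h\|_G\|g_t\|_G$, and so
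\begin{equation}\label{part}
\|h\|_G^2\le\langle h,Gf_t\rangle\le4\varphi\|h\|_1+\|g_t\|_G^2.
\end{equation}
In particular the right side of (\ref{wrate}) is at most $4\varphi\nu+\mathcal D(t)$.

By (\ref{cons}) there is $t\in[t_0,t_0+\varphi^{-1/2}]$ with $\mathcal D(t)\le C\mathcal E$. At this time $\E'\sum w_t\ln(w_t/\rho)\le C\nu\sqrt\varphi$. By concavity, the negative terms of this sum have expected total size at most $\nu\ln(1+N/\nu)\le C\nu\ln n$. Thus
\begin{equation}
\E'\sum w_t\ln_+(w_t/\rho)\le C\nu\sqrt\varphi.
\end{equation}

Let $2c_1$ be the constant in Lemma \ref{spec}(b), and let $h$ be the restriction of $w_t$ to the set where $w_t>\rho e^{c_1n}$. Then $\E'\|h\|_1\le C\nu\sqrt\varphi/n$, and (\ref{part}) gives $\E'\|h\|_G^2\le C\mathcal E$. For the remainder,
\begin{equation}
\E'\|(1-\Pi)(w_t-h)\|_G^2\le Ve^{-2c_1n}\rho e^{c_1n}\nu\le\nu.
\end{equation}
So $\E'\|(1-\Pi)w_t\|_G^2\le C\mathcal E$. The same holds for $u_t$, because $(1-\Pi)u_t=(1-\Pi)(g_t-w_t)$. By Jensen's inequality both bounds also hold at time $t_0$.

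By Lemma \ref{spec}(a), the modes outside the range of $\Pi$ contribute $O(\mathcal E)$ to $\E'\langle u,Sw\rangle$ at both times. By orthogonality of martingale increments, the contribution of the other modes changes by $O(\mathcal V)=o(\nu)$ between $t_0$ and $t$. Since $\E'\langle u_t,Sw_t\rangle\le\mathcal D(t)$, this proves (\ref{cross}).

\subsection{The two parities cannot avoid each other}

We drop the subscript $t_0$ and write $p=\nu/N$. Let $p_0\le1/2$ be a sufficiently small positive constant.

\emph{Case $p\le p_0$.} Let $h$ be the restriction of $w$ to the set where $w\le e^5\rho$, and write $\|h\|_1=\beta\nu$. Since $\rho=u+w-g$, Lemma \ref{spec}(a) and (\ref{cross}) give
\begin{equation}
\kappa\beta\nu=\langle h,S\rho\rangle\le C\mathcal E+C\|h\|_G\big(\|w\|_G+\|g\|_G\big).
\end{equation}
By (\ref{part}), $\|w\|_G^2+\|g\|_G^2\le C\varphi\nu$. By Lemma \ref{spec}(c), $\|h\|_G^2\le C\varphi\nu p^c$. Consequently
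\begin{equation}
\beta\le C\big(p^c+\varphi^{-1/2}\ln n\big).
\end{equation}
Here $\ln(1/p)\le C\ln n$ and $\varphi\ge(\ln n)^5$. So both $\beta$ and $\beta\ln(1/p)$ are as small as we wish when $p_0$ is small and $n$ is large. Jensen's inequality for $h$ now gives
\begin{equation}
\sum w\ln(w/\rho)\ge5(1-\beta)\nu+\beta\nu\ln(\beta p)\ge4\nu.
\end{equation}
Thus $J\ge3\nu$, contrary to (\ref{cons}).

\emph{Case $p>p_0$.} Now $\|g\|_G^2=o(\varphi N)$. Since $G(0),G(m)\ge cV$, the function $u+w$ has mass $(1/2+o(1))N$ on each parity class of $\Omega$. Both $u$ and $w$ have total mass at least $p_0N$. It follows that $u$ has mass at least $p_0N/4$ on some class, while $w$ has mass at least $p_0N/4$ on the opposite one.

Furthermore,
\begin{equation}
\sum\rho\,\iota(u/\rho)+\sum\rho\,\iota(w/\rho)=J+N\le CN.
\end{equation}
For a large constant $R$, the values above $R\rho$ therefore carry mass at most $p_0N/16$ in each function. The same is true of the values below $p_0\rho/16$. Hence each function is at least $p_0\rho/16$ on at least $p_0M/(8R)$ points of its class.

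Lemma \ref{spec}(d) gives $\langle u,Sw\rangle\ge c\rho^2VM=c\varphi N$. This contradicts (\ref{cross}), because $\mathcal E=o(\varphi N)$.

So (\ref{hyp}) is impossible, and $\E\Psi\le Cn^{-C_0-1}N\ln n+e^{-cn}N$. Together with (\ref{balance}) this proves (\ref{goal}).

\section{Location of the threshold}\label{num-app}

We show that, for $0<\delta\le1/5$,
\begin{equation}\label{ineq}
H(\delta)-[1-H(\delta^\perp)]>2\delta\,\frac{1-H(\delta)}{1-2\delta}.
\end{equation}
The function $1-H((1-x)/2)$ is a power series in $x^2$ with positive coefficients and no constant term.

Take $x=2\sqrt{\delta(1-\delta)}\le0.8$ and compare with $x=0.8$. This gives $1-H(\delta^\perp)\le3.32\,\delta(1-\delta)$.

Take $x=1-2\delta$. We see that $[1-H(\delta)]/(1-2\delta)$ is convex. It equals $1$ at $\delta=0$ and is less than $0.464$ at $\delta=1/5$, so it is at most $1-2.68\,\delta$.

It is therefore enough to show that $F(\delta)=H(\delta)/\delta+8.68\,\delta$ exceeds $5.32$. The derivative $F'(\delta)=\delta^{-2}\log_2(1-\delta)+8.68$ is increasing on $(0,1/5]$, with $F'(0.17)<0$ and $F'(0.2)<0.64$. Since $F(0.2)>5.345$, the minimum of $F$ exceeds $5.345-0.03\times0.64>5.32$. This proves (\ref{ineq}).

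\end{document}
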